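# Does Weight Decay Keep the Learned Subspace? — A Sharp Analysis for Regularized Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When the target depends on a few input directions, weight decay is expected to remove the other directions from a neural network. Existing theorems confirm this in several models. We show that it fails for the teacher-student objective of Zhou and Ge (2024), even though the inputs are Gaussian, the labels are noiseless and the student can represent the teacher exactly. For teachers spanning a plane, a closed-form criterion decides, apart from a boundary case, whether small weight decay returns one student neuron per teacher neuron or sends every sufficiently wide optimal student out of the plane. Four teacher neurons are necessary and sufficient for the second outcome. For large random planar teachers, the transition occurs when a fraction $2/\pi$ of the output weights share a sign. We find a corresponding threshold for dense teachers of every rank. We also give teachers for which the optimal student fits almost perfectly while almost all of its first-layer norm lies on irrelevant coordinates. The cause is the output bias.

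## 1 Introduction

Feature learning in two-layer networks is often described in two steps. Early gradient steps find the subspace on which the target depends (Damian et al., 2022; Ba et al., 2022), and later training finds the individual neurons. Zhou and Ge (2024) prove both steps for ReLU teachers with output weights of either sign. In their last stage, gradient descent approaches the optimal value of a regularized loss, and the weight decay $\lambda$ is gradually sent to zero.

The minimizer $\mu_\lambda^*$ of this loss is the reference point of their analysis. They show that its weighted squared distance to the teacher directions is $O(\lambda)$, but do not determine where its neurons are. One would expect them at least to lie in the teacher subspace. The other coordinates are independent of the label, and using them is penalized. This leads to our question:

<p align="center"><i>Does the objective of the final stage preserve the subspace found in the first stage?</i></p>

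The answer depends on how the signs of the teacher neurons are arranged.

**Theorem 1 (Informal).** *For a teacher of rank two and small $\lambda$, an explicit formula in the angles and signs decides between two outcomes. Either the optimal student has as many neurons as the teacher, all in the teacher plane, or it has squared norm $\Theta(\lambda)$ outside the plane. For some teachers of higher rank and a wide range of $\lambda$, the optimal student explains 99% of the target and has 99% of its squared first-layer norm orthogonal to the teacher subspace.*

This does not contradict the recovery theorem of Zhou and Ge, which concerns the limit $\lambda\to0$. It shows that their $O(\lambda)$ bound can be attained in directions that the teacher does not use.

Our main tool is a mean value formula that expresses a dual certificate outside the subspace through its values inside. The formula has one correction term, which comes from the output bias. Without the bias, the minimizer always stays in the subspace.

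### 1.1 Related works

**Confinement to the teacher subspace.** Mousavi-Hosseini et al. (2023) show that SGD with sufficiently strong weight decay drives the first layer to the relevant subspace. Tsikouras et al. (2025) allow any positive weight decay, for second-order stationary points of smooth networks with trainable hidden biases. They also observe that frozen biases can force the use of an irrelevant coordinate, in an example where the student cannot represent the target. Zimmermann et al. (2026) prove confinement for local minima of unregularized bias-free networks with nonnegative output weights. Our results show that confinement fails at global minimizers of a realizable problem, and they locate where the failure begins.

**Local convergence and sparse minimizers.** Zhou et al. (2021) prove local convergence for positive output weights. The regularized analyses of Chizat (2022) and Akiyama and Suzuki (2021) rest on a sparse, non-degenerate minimizer. Zhou and Ge (2024) point out that the range of validity of such conditions is unknown. For their objective and planar teachers, we determine when the minimizer has the teacher's sparsity. Del Grande et al. (2026) study sparsity for finite data sets.

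**Dual certificates.** We take from Duval and Peyré (2015) the minimal-norm certificate, its role as a limit of residuals, and the implicit function argument for support recovery. Duval (2017) characterizes their non-degeneracy condition for one-dimensional super-resolution. Our planar certificates solve a beam equation, and a beam operator also appears in Zimmermann et al. (2026). Our averaging kernel is a Poisson kernel of the type used by Caffarelli and Silvestre (2007).

## 2 Preliminary

**Notation.** We write $\bar w=w/\|w\|$. Norms and inner products of functions are taken in $L^2(N(0,I_d))$. Unit vectors are identified up to sign. The total variation norm of a signed measure is $|\mu|_1$.

**Teacher-student setup.** Following Zhou and Ge (2024), the input is $x\sim N(0,I_d)$ and $\sigma$ is the ReLU. The teacher is $\sum_{i=1}^{m_*}a_i^*\sigma(w_i^{*\top}x)$ plus an affine function. Here $a_i^*\ne0$ and the $w_i^*$ are pairwise non-parallel unit vectors. Let $s_i=\operatorname{sign}(a_i^*)$.

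The teacher subspace $S_*=\operatorname{span}\{w_i^*\}$ has dimension $r$, with $2\le r<d$. Its unit sphere is $\mathbb S_*$ and its orthogonal projection is $P$. We put $w_\perp=(I-P)w$ and $W_\perp=W(I-P)$. The student is
$$f(x;\theta)=\sum_{j=1}^m a_j\sigma(w_j^\top x)+\alpha+\beta^\top x,\qquad \theta=(a,W,\alpha,\beta).$$

**Loss.** Let $\tilde f_*$ be the teacher minus its best affine approximation. The objective is
$$L_\lambda(\theta)=L(\theta)+\tfrac\lambda2\big(\|a\|^2+\|W\|_F^2\big),\qquad L(\theta)=\|f(\cdot;\theta)-\tilde f_*\|^2,\qquad\lambda>0 .$$
A network is *balanced* if $|a_j|=\|w_j\|$ for all $j$. Minimizers and critical points are balanced.

After $\alpha$ and $\beta$ are fitted, a unit vector $w$ contributes the feature $\phi_w(x)=|w^\top x|/2-1/\sqrt{2\pi}$. We have $\|\phi_w\|\le\frac12$, $\|\phi_w-\phi_v\|\le\frac12\|w-v\|$, and (Cho and Saul, 2009)
$$\langle\phi_w,\phi_v\rangle=\frac{k(w^\top v)-1}{2\pi},\qquad k(u)=u\arcsin u+\sqrt{1-u^2}.$$
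Put $f_\mu=\int\phi_w\,d\mu$ and $\mu_*=\sum_i a_i^*\delta_{w_i^*}$, so that $f_{\mu_*}=\tilde f_*$. The infinite-width objective is
$$L_\lambda(\mu)=L(\mu)+\lambda|\mu|_1,\qquad L(\mu)=\|f_\mu-f_{\mu_*}\|^2 .$$
Its minimizer $\mu_\lambda^*$ is unique. Indeed, strict convexity determines $f_\mu$, and the Hermite expansion of $f_\mu$ determines all even moments of $\mu$.

A network has measure $\mu=\sum_ja_j\|w_j\|\delta_{\bar w_j}$, with $L(\mu)\le L(\theta)$ and $L_\lambda(\mu)\le L_\lambda(\theta)$. Its *optimality gap* is $\zeta=L_\lambda(\theta)-L_\lambda(\mu_\lambda^*)$. Conversely, sampling $m$ neurons independently from $|\mu|/|\mu|_1$ shows that some width-$m$ network has objective at most $L_\lambda(\mu)+|\mu|_1^2/(4m)$.

**Optimality condition.** Given $\mu$, let $\eta(w)=\frac2\lambda\langle f_{\mu_*}-f_\mu,\phi_w\rangle$. For every $\mu'$,
$$L(\mu')=L(\mu)-\lambda\int\eta\,d(\mu'-\mu)+\|f_{\mu'}-f_\mu\|^2. \tag{1}$$
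So $\mu$ minimizes $L_\lambda$ among measures on a compact set if and only if $|\eta|\le1$ on that set and $\int\eta\,d\mu=|\mu|_1$.

**Definition 1.** The teacher is *confined* if $\mu_\lambda^*$ is supported on $\mathbb S_*$ for all small $\lambda$. It *leaks* if there are positive constants $c,C,\lambda_0,m_0$, independent of $d$, such that the following hold for all $\lambda\le\lambda_0$.

1. Every global minimizer of width $m\ge m_0$, and every balanced network with $\zeta\le c\lambda^2$, satisfies $c\lambda\le\|W_\perp\|_F^2\le C\lambda$.
2. The part of $\mu_\lambda^*$ outside $S_*$ is nonzero and invariant under rotations of $S_*^\perp$. Hence, if $d\ge r+2$, no finite network has $\zeta=0$.

## 3 Main results

We begin with $r=2$. Order the teacher directions cyclically on the circle $\mathbb R/\pi\mathbb Z$. They cut it into *gaps* of lengths $\ell_1,\dots,\ell_{m_*}$. Gap $i$ has sign $\bar s_i=(s_i+s_{i+1})/2$, and we call it positive, negative or mixed according as $\bar s_i$ is $1$, $-1$ or $0$. Define
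$$B(\ell)=\ell-\frac{4(1-\cos\ell)}{\ell+\sin\ell},\qquad \Gamma=\frac{\sum_i\bar s_i\,(\ell_i-B(\ell_i))}{4-\pi+\sum_iB(\ell_i)} .$$

**Theorem 2 (Main result).** *Let $r=2$.*

1. *If $1+\bar s_i\Gamma>0$ for every $i$, then for all small $\lambda$ the measure $\mu_\lambda^*$ consists of exactly $m_*$ neurons, all in $S_*$.*
2. *If $1+\bar s_i\Gamma<0$ for some $i$, then the teacher leaks. Moreover, there is $c>0$ such that the following holds for small $\lambda$. Every critical point with $W_\perp=0$ whose objective is within $c\lambda^2$ of the best value achievable in $S_*$ has a direction of negative curvature leading out of $S_*$.*

The criterion does not involve the magnitudes $|a_i^*|$ or the dimension $d$. The last assertion shows that, in the leaking case, the best critical points in the plane are unstable for gradient descent.

**Corollary 3.** *Let $r=2$.*

1. *Every teacher with at most three neurons falls under Theorem 2(1).*
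2. *Every teacher with directions $0^\circ,30^\circ,60^\circ,90^\circ$ and signs $+,-,-,+$ leaks.*
3. *Draw the directions independently and uniformly. Make each sign positive independently with probability $q\in(0,1)$. With probability tending to one as $m_*\to\infty$, the teacher is confined if $\max(q,1-q)<2/\pi$ and leaks if $\max(q,1-q)>2/\pi$.*

With $|a_i^*|=1$, the teacher in part 2 is $30^\circ$-separated and $\sum_ia_i^*w_i^*w_i^{*\top}$ has rank two. It therefore satisfies all assumptions of Zhou and Ge.

There is a threshold in every rank. For a standard Gaussian vector $g\in\mathbb R^r$, let
$$q_r=\frac{r}{2(\mathbb E\|g\|)^2},\qquad\text{so that}\quad q_2=\frac2\pi,\quad q_3=\frac{3\pi}{16},\quad q_r=\frac12+\frac1{4r}+O(r^{-2}).$$

**Theorem 4 (Any rank).** *Let $A_+,A_-\subset\mathbb S_*$ be disjoint closed sets with nonempty interiors and uniform probabilities $q_+,q_-$. There is $\varepsilon>0$ such that the following hold for every teacher whose positive and negative neurons lie in $A_+$ and $A_-$, respectively, and form $\varepsilon$-nets of these sets.*

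1. *If $\min(q_+,q_-)>1-q_r$, the teacher is confined.*
2. *If $\max(q_+,q_-)>q_r$, the teacher leaks.*

The two conditions meet as $A_+\cup A_-$ fills the sphere.

In these theorems the teacher is fixed and $\lambda\to0$, so the leak is small. Our last result shows that it can be almost total. In coordinates $x_0,\dots,x_{d-1}$, consider
$$f_*(x)=\frac1n\sum_{i=1}^n\Big[\sigma\big(\rho x_0+\sqrt{1-\rho^2}\,x_i\big)-\sigma(x_i)\Big]. \tag{2}$$
This teacher has $2n$ neurons and rank $n+1$. Its separation does not shrink with $n$.

**Theorem 5 (Almost total leak).** *For every $\varepsilon\in(0,1)$ there are $\rho,\lambda_0,C>0$ with the following property. Consider the teacher (2) with $d\ge Cn$ and $1/n\le\lambda\le\lambda_0$. Every global minimizer of width $m\ge Cn$, and every balanced network with $\zeta\le1/(Cn)$, satisfies*
$$L(\theta)\le\varepsilon\|\tilde f_*\|^2\qquad\text{and}\qquad\|W_\perp\|_F^2\ge(1-\varepsilon)\|W\|_F^2 .$$

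## 4 Proof overview

For Theorems 2 and 4, we solve the problem inside $S_*$ and test whether the solution remains optimal in $\mathbb R^d$. The lemmas of this section are proved in Appendix A.

### 4.1 A mean value formula

Let $\mathcal H_*$ be the closed span of $\{\phi_v:v\in\mathbb S_*\}$. For $p\in\mathcal H_*$, define $\eta_p(w)=\langle p,\phi_w\rangle$ on the whole sphere. This function depends only on $Pw$, so its supremum is the same for all $d>r$.

For $v\in\mathbb S_*$, the average of $k(v^\top v')$ over $v'\in\mathbb S_*$ equals $2q_r>1$. We define the *bias level*
$$\gamma(p)=\frac{\text{average of }\eta_p\text{ over }\mathbb S_*}{2q_r-1}.$$
If $p=2\pi f_\nu$ for a measure $\nu$ on $\mathbb S_*$, then
$$\eta_p(w)=\int\big(k(w^\top v)-1\big)\,d\nu(v),\qquad\gamma(p)=\nu(\mathbb S_*). \tag{3}$$
The function $\eta$ in (1) corresponds to $\nu=(\mu_*-\mu)/(\pi\lambda)$. In that case the fitted bias $\alpha$ differs from its value at the teacher by $\sqrt{\pi/2}\,\lambda\gamma$, which explains the name.

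Let $T=g/\chi$, where $g$ is standard Gaussian in $S_*$ and $\chi$ is an independent chi variable with $r+2$ degrees of freedom. For a unit vector $w$, put
$$Z=Pw+\|w_\perp\|\,T,\qquad\psi(w)=1-\mathbb E\|Z\|.$$

**Lemma 6 (Mean value formula).** *We have $\|w_\perp\|^2/(\pi r)\le\psi(w)\le\|w_\perp\|^2$. For $v\in\mathbb S_*$ and $p\in\mathcal H_*$,*
$$k(w^\top v)=\mathbb E\big[\|Z\|\,k(\bar Z^\top v)\big], \tag{4}$$
$$1\pm\eta_p(w)=\mathbb E\big[\|Z\|\,(1\pm\eta_p(\bar Z))\big]+(1\mp\gamma(p))\,\psi(w). \tag{5}$$

The last term in (5) changes sign at $|\gamma|=1$. This is the source of the thresholds.

**Lemma 7.** *Let $p\in\mathcal H_*$ satisfy $|\eta_p|\le1$ on $\mathbb S_*$.*

1. *We have $1-|\eta_p(w)|\ge(1-|\gamma(p)|)\psi(w)$ for all $w$.*
2. *If $|\gamma(p)|>1$ and $\eta_p=-\operatorname{sign}\gamma(p)$ on a nonempty open subset of $\mathbb S_*$, then $\sup_w|\eta_p(w)|>1$.*

**The role of the output bias.** Suppose that the constant term is deleted from both networks and the labels are not centered. The kernel becomes $k/(2\pi)$, and (4) gives (5) without the term $\gamma(p)$. The optimizer inside $S_*$ then has $|\eta|\le1-\psi<1$ outside $S_*$. In that model, the minimizer is supported in $S_*$ for every teacher and every $\lambda$.

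### 4.2 Reduction to one certificate

Call $p\in\mathcal H_*$ a *restricted certificate* if $|\eta_p|\le1$ on $\mathbb S_*$ and $\eta_p(w_i^*)=s_i$ for all $i$. These form a closed convex set, which we will see is nonempty. Let $p_0$ be its element of least norm, and put $\eta_0=\eta_{p_0}$ and $\gamma_0=\gamma(p_0)$.

Let $\mu_\lambda^S$ minimize $L_\lambda$ among measures on $\mathbb S_*$, and let $p_\lambda=\frac2\lambda(f_{\mu_*}-f_{\mu_\lambda^S})$.

**Lemma 8.** *We have $p_\lambda\to p_0$ as $\lambda\to0$. If $|\gamma_0|<1$, the teacher is confined. If $\sup_w|\eta_0(w)|>1$, it leaks.*

For a dense teacher, the average of $\eta_0$ is close to $q_+-q_-$ when the two sets nearly fill the sphere. This leads to Theorem 4 (Appendix C).

### 4.3 Irrelevant coordinates as hidden biases

The teacher (2) is close to a smooth function of $x_0$. A student can produce this function by averaging neurons in which other coordinates act as random biases. If it uses $x_1,\dots,x_n$ for this purpose, it creates a multiple of $\sum_i(x_i^2-1)$, which is almost absent from the target. Cancelling that term requires negative neurons, which cost norm. The far more numerous irrelevant coordinates give the same smoothing with a much smaller error. Appendix D turns this into a proof of Theorem 5.

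## 5 Planar teachers: the certificate in closed form

Parametrize $\mathbb S_*$ by $t\in\mathbb R/\pi\mathbb Z$, and let $t_i$ be the teacher angles. Put $K(t)=k(\cos t)$ and $\mathcal A=(\partial_t^2+1)^2$. Direct differentiation gives
$$K''+K=2|\sin t|,\qquad\mathcal AK=4\delta_0 .$$
So (3) gives
$$\mathcal A(\eta+\gamma)=4\nu,\qquad(4-\pi)\gamma=\int_0^\pi\eta. \tag{6}$$

A certificate has prescribed values and zero derivatives at the $t_i$. The gaps therefore interact only through the number $\gamma$. On a gap $[-b,b]$ of length $\ell=2b<\pi$, define
$$U(t)=1-\frac{(\sin b+b\cos b)\cos t+t\sin b\sin t}{b+\sin b\cos b},\qquad V(t)=\frac{(b\sin b-\cos b)\sin t+t\cos b\cos t}{b-\sin b\cos b}.$$
These satisfy $\mathcal AU=1$, $\mathcal AV=0$ and $\int U=B(\ell)$. At $t=\pm b$ we have $U=U'=V'=0$ and $V=\pm1$.

**Lemma 9.** *The least-norm restricted certificate is*
$$\eta_0=\begin{cases}s\,\big(1-(1+s\gamma_0)_+\,U\big)&\text{on a gap of sign }s=\pm1,\\ s_{i+1}V-\gamma_0U&\text{on a mixed gap }[t_i,t_{i+1}].\end{cases} \tag{7}$$
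*We have $\gamma_0>1$ if and only if $\Gamma>1$, and $\gamma_0<-1$ if and only if $\Gamma<-1$. Under the hypothesis of Theorem 2(1), $\gamma_0=\Gamma$.*

If $1+\bar s_i\Gamma<0$, then $|\gamma_0|>1$ and $\eta_0=-\operatorname{sign}\gamma_0$ on all of gap $i$. Lemmas 7 and 8 then show that the teacher leaks.

The converse needs more when $|\Gamma|\ge1$, because Lemma 7(1) no longer suffices. We must show that the first term of (5) outweighs the second. Put $G(t)=k(\sin t)-1$.

**Lemma 10.** *Suppose $\Gamma\ge1$ and there is no negative gap. For every $t_0$ and every $0<\tau\le\pi/2$,*
$$\int_{-\tau}^{\tau}\big(1+\eta_0(t_0+t)\big)\,dt>(\Gamma-1)\int_{-\tau}^{\tau}G(t)\,dt. \tag{8}$$

The averaging kernel in (5) is a mixture of such windows, and it integrates $G$ to exactly $\psi$. Appendix B gives the details.

## 6 Conclusion

A free output bias can make it optimal for a regularized student to leave the teacher subspace. We determined when this happens for planar teachers and for dense teachers of any rank, and showed that the effect can involve almost the whole first layer. Our results describe minimizers, near-minimizers and local instability of the population objective. We have not proved that gradient descent from random initialization reaches these minimizers, and the boundary case $\min_i(1+\bar s_i\Gamma)=0$ remains open.

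## A Proofs in Section 4

### A.1 Proof of Lemma 6

Write $Px=\varrho\,\omega$, with $\omega$ uniform on the unit sphere of $S_*$ and $\varrho$ an independent chi variable with $r$ degrees of freedom. Let $z=Pw$, and let $\xi$ be an independent standard Gaussian. Then
$$\tfrac2\pi k(w^\top v)=\mathbb E\,|w^\top x|\,|v^\top x|=\mathbb E\Big[\varrho^2\,\big|z^\top\omega+\|w_\perp\|\xi/\varrho\big|\,|v^\top\omega|\Big].$$
Weighting the law of $\varrho$ by $\varrho^2/r$ gives the law of $\chi$. Given $\omega$, the variable $\xi/\chi$ has the law of $T^\top\omega$. The right side therefore equals
$$r\,\mathbb E\,|Z^\top\omega|\,|v^\top\omega|=\mathbb E\,|Z^\top x|\,|v^\top x|=\tfrac2\pi\mathbb E\big[\|Z\|k(\bar Z^\top v)\big],$$
which is (4). The same polar decomposition shows that $k$ has average $\frac\pi2r(\mathbb E|\omega_1|)^2=2q_r$ on $\mathbb S_*$.

For $p=2\pi f_\nu$, integrating (4) against $\nu$ gives $\eta_p(w)+\gamma=\mathbb E[\|Z\|(\eta_p(\bar Z)+\gamma)]$. This rearranges to (5). Both sides of (5) are continuous in $p$, so it extends to $\mathcal H_*$.

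Jensen's inequality gives $\psi\le1-\|z\|\le\|w_\perp\|^2$. For the lower bound, average (4) over $v$. The series $k(u)=1+u^2/2+\cdots$ is even and has nonnegative coefficients, so
$$2q_r\,\psi(w)=\mathbb E\big[k(\omega_1)-k(\|z\|\omega_1)\big]\ge\frac{\|w_\perp\|^2}{2r}.$$
Finally, $2q_r\le k(1)=\pi/2$. ∎

### A.2 Proof of Lemma 7

The expectation in (5) is nonnegative, which gives part 1.

For part 2, assume by symmetry that $\gamma>1$ and $\eta_p=-1$ near $u\in\mathbb S_*$. Take $w=\sqrt{1-h^2}\,u+he$, with $e$ a unit vector orthogonal to $S_*$ and $h$ small. There is $c>0$ such that $1+\eta_p(\bar Z)=0$ unless $h\|T\|\ge c$. On that event, $\|Z\|\le1+h\|T\|\le Ch^2\|T\|^2$.

Since $\mathbb E\|T\|^2=1$ is finite, the expectation in (5) is $o(h^2)$. Hence
$$1+\eta_p(w)\le o(h^2)-(\gamma-1)\frac{h^2}{\pi r}<0$$
for small $h$. ∎

### A.3 Proof of Lemma 8

**Existence.** The cosine transform $F\mapsto\int|v^\top\omega|F(\omega)\,d\omega$ is a bijection of the smooth even functions on the sphere (Schneider, 2014, Section 3.5). Integration against $k$ on $\mathbb S_*$ is a positive multiple of its square. Replacing $k$ by $k-1$ changes only the eigenvalue on constants, to $2q_r-1>0$. Thus every smooth even function on $\mathbb S_*$ is the restriction of some $\eta_p$. A sum of narrow bumps gives a restricted certificate $\tilde p$ with $|\gamma(\tilde p)|\le\frac12$.

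**Convergence.** Write $\eta_\lambda=\eta_{p_\lambda}$ and $\gamma_\lambda=\gamma(p_\lambda)$. The optimality condition for $\mu_\lambda^S$ gives
$$\tfrac\lambda2\langle p_0-p_\lambda,p_\lambda\rangle=\Big(|\mu_*|_1-\int\eta_\lambda\,d\mu_*\Big)+\Big(|\mu_\lambda^S|_1-\int\eta_0\,d\mu_\lambda^S\Big).$$
Both brackets are nonnegative. So $\|p_\lambda\|\le\|p_0\|$, and the first bracket tends to zero. Every weak limit point of $p_\lambda$ is therefore a restricted certificate of norm at most $\|p_0\|$, and hence equals $p_0$. The norm bound makes the convergence strong.

**Confinement.** If $|\gamma_0|<1$, then $|\gamma_\lambda|<1$ for small $\lambda$. By Lemma 7(1), $|\eta_\lambda|\le1$ on the whole sphere. Hence $\mu_\lambda^S=\mu_\lambda^*$.

**Leak.** Suppose $\sup|\eta_0|>1$. There are $w$ and $\xi>0$ with $|\eta_\lambda(w)|\ge1+\xi$ for all small $\lambda$. Add to $\mu_\lambda^S$ an atom at $w$ of weight $2\lambda\xi\operatorname{sign}\eta_\lambda(w)$. By (1), this lowers the objective by at least $\xi^2\lambda^2$. So every network with $\zeta\le\xi^2\lambda^2/2$ satisfies
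$$L_\lambda(\theta)\le L_\lambda(\mu_\lambda^S)-\xi^2\lambda^2/2. \tag{9}$$

Next we show that a fixed width suffices for (9). Put $N_\lambda(\mu)=(L_\lambda(\mu)-\lambda|\mu_*|_1)/\lambda^2$. For $0<u\le1$, the triangle inequality gives
$$N_{u\lambda}\big((1-u)\mu_*+u\mu\big)\le N_\lambda(\mu). \tag{10}$$
Thus $F(\lambda)=N_\lambda(\mu_\lambda^S)$ is nondecreasing. It is at least $-\|p_0\|^2/4$, because measures on $\mathbb S_*$ satisfy
$$|\mu|_1\ge\int\eta_0\,d\mu\ge|\mu_*|_1-\|p_0\|\sqrt{L(\mu)}.$$

Choose a small $\lambda_0$ with $F(\lambda_0)\le\inf F+\xi^2/4$. By the construction above and sampling, some finitely supported $\mu$ in dimension $r+1$ has $N_{\lambda_0}(\mu)\le F(\lambda_0)-3\xi^2/4$. By (10), width $m_0=m_*+|\operatorname{supp}\mu|$ achieves (9) for every $\lambda\le\lambda_0$. So all global minimizers of width at least $m_0$ satisfy (9).

Now let $\theta$ be balanced and satisfy (9). By (1) and Lemmas 6 and 7,
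$$L_\lambda(\theta)-L_\lambda(\mu_\lambda^S)\ge\lambda\sum_j\|w_j\|^2\big(1-|\eta_\lambda(\bar w_j)|\big)\ge-\lambda|\gamma_\lambda|\,\|W_\perp\|_F^2 .$$
Since $\gamma_\lambda$ is bounded, $\|W_\perp\|_F^2\ge c\lambda$. In the other direction, (9) and Lemma 7(1) applied to $\tilde p$ give
$$\lambda|\mu_*|_1\ge L_\lambda(\theta)\ge L(\mu)+\lambda\Big(|\mu_*|_1-\|\tilde p\|\sqrt{L(\mu)}+\frac{\|W_\perp\|_F^2}{2\pi r}\Big).$$
Hence $\|W_\perp\|_F^2\le\frac{\pi r}2\|\tilde p\|^2\lambda$.

Finally, $\mu_\lambda^*$ beats every measure on $\mathbb S_*$, so it has a nonzero part outside $S_*$. Uniqueness makes it invariant under rotations of $S_*^\perp$. If $d\ge r+2$, every direction outside $S_*$ has an infinite orbit, so that part has no atoms. ∎

## B Proofs in Section 5

### B.1 Technical lemma

**Lemma B.1.** *On the interior of a gap of length $\ell=2b$,*
$$0<U\le1-\frac2\pi,\qquad U\le\Big(\frac\ell\pi\Big)^4(1-|V|),\qquad1\pm V(t)\ge\frac{2(b\pm t)^2}{\ell^2}.$$
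*Also $U''(\pm b)>0$.*

*Proof.* Let
$$X=t\sin b\cos t-b\cos b\sin t,\qquad Y=b\sin b\cos t-t\cos b\sin t,\qquad\kappa=\frac{\ell-\sin\ell}{\ell+\sin\ell}.$$
Then $U'=-X/(b+\sin b\cos b)$, $V'=Y/(b-\sin b\cos b)$ and $U''(\pm b)=\kappa>0$. Moreover,
$$Y+X=(b+t)\sin(b-t),\qquad Y-X=(b-t)\sin(b+t),$$
so $Y>0$ inside the gap. The function $\operatorname{sinc}u=\sin u/u$ decreases on $[0,\pi]$. For $0<t<b$, therefore,
$$1>\frac{Y-X}{Y+X}=\frac{\operatorname{sinc}(b+t)}{\operatorname{sinc}(b-t)}\ge\operatorname{sinc}\ell .$$
This says $0<X\le\kappa Y$, that is, $0<-U'\le\kappa^2V'$.

Integrating from $t$ to $b$ and using parity gives $0<U\le\kappa^2(1-|V|)$. Redheffer's inequality $\operatorname{sinc}\ell\ge(\pi^2-\ell^2)/(\pi^2+\ell^2)$ gives $\kappa\le\ell^2/\pi^2$. The maximum of $U$ is at zero, and
$$1-U(0)=\frac{\sin b+b\cos b}{b+\sin b\cos b}\ge\frac{\sin b}b\ge\frac2\pi .$$

Finally, $Y''=-Y-2\cos b\cos t\le0$. So $V'$ is concave and vanishes at $-b$. It follows that $V'(t)/(b+t)$, and hence $(1+V(t))/(b+t)^2$, is nonincreasing. The latter equals $2/\ell^2$ at $t=b$. Since $V$ is odd, this proves the last inequality for both signs. ∎

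We also use uniqueness for the clamped problem. If $\mathcal Ay=0$ on an interval and $y=y'=0$ at both ends, integration by parts gives $\int(y''+y)^2=0$. Hence $y=0$.

### B.2 Proof of Lemma 9

Let $\eta^\gamma$ be the right side of (7) with $\gamma$ in place of $\gamma_0$. Its integral is continuous and nonincreasing in $\gamma$. So the equation $(4-\pi)\gamma=\int\eta^\gamma$ has a unique solution, which we call $\gamma$. Put $\eta=\eta^\gamma$.

If the positive parts are dropped, the equation becomes linear and has solution $\Gamma$. The two equations agree on $[-1,1]$. Hence $\gamma>1$ if and only if $\Gamma>1$, and likewise at $-1$. If every $1+\bar s_i\Gamma$ is positive, then $\Gamma$ solves both equations, so $\gamma=\Gamma$. It remains to show that $\eta=\eta_0$.

**Feasibility.** After flipping all signs if necessary, assume $\gamma\ge0$. Then $\eta\le1$ on positive and negative gaps, and $\eta$ has nonpositive integral on each mixed gap. Thus $(4-\pi)\gamma\le\pi$, and
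$$(4-\pi)\gamma\le\pi-\ell\quad\text{for every mixed gap of length }\ell. \tag{11}$$
On a gap of sign $s=\pm1$, Lemma B.1 gives
$$0\le1-s\eta\le\frac4{4-\pi}\Big(1-\frac2\pi\Big)<1.7. \tag{12}$$
On a mixed gap, (11) gives
$$\gamma(\ell/\pi)^4\le\frac\pi{4-\pi}\max_{0\le u\le1}(1-u)u^4<0.3 .$$
Hence $\gamma U\le0.3(1-|V|)$. For either endpoint $t_i$ of that gap, Lemma B.1 now gives
$$1-s_i\eta(t)\ge1.4\,(t-t_i)^2/\ell^2. \tag{13}$$
So $|\eta|\le1$ on the circle.

**Minimality.** The function $\eta$ is $C^1$ and piecewise smooth. Thus $\nu=\frac14\mathcal A(\eta+\gamma)$ consists of point masses and their first derivatives at the $t_i$, together with the density $(s+\gamma)/4$ on each gap of sign $s$ with $1+s\gamma<0$. Its total mass is $\frac14(\int\eta+\pi\gamma)=\gamma$.

The map $t\mapsto\phi_t$ is $C^1$ into $L^2$, so $p=2\pi f_\nu$ is a well-defined element of $\mathcal H_*$. It satisfies $\eta_p=(K-1)*\nu=\eta$ and $\gamma(p)=\gamma$.

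For any other restricted certificate $p'$, the function $\eta_{p'}-\eta$ and its derivative vanish at every $t_i$. Therefore
$$\langle p,p'-p\rangle=\frac\pi2\sum_{\text{gaps with }1+s\gamma<0}\ \int(1+s\gamma)(s\eta_{p'}-1)\,dt\ge0 .$$
Hence $p=p_0$. ∎

### B.3 Proof of Lemma 10

Here $\gamma_0=\Gamma$. Put $M=\Gamma-1\ge0$ and
$$D=\int_0^\pi(1-\eta_0)=2\pi-4-(4-\pi)M>0 .$$
By (11), every mixed gap has length at most $D$. Maximizing a cubic gives
$$MD^2\le\frac{4(2\pi-4)^3}{27(4-\pi)}<2.06. \tag{14}$$
On $[-\pi/2,\pi/2]$ we have $G'(t)=t\cos t$. So $G$ increases with $|t|$ and is at most $t^2/2$. Its mean is $4/\pi-1$.

**Case $\tau\ge D/2$.** The left side of (8) is at least $4\tau-D\ge2\tau$. The right side is at most $2\tau M(4/\pi-1)$, which is less than $2\tau$ because $(4-\pi)M<2\pi-4<\pi$.

**Case $\tau<D/2$.** By (14), $M\tau^2/2<0.3$. Cut the window at the teacher directions, and consider a piece of length $y$.

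If the piece lies in a positive gap or is a whole mixed gap, then by (12) or (13) it contributes at least $0.3y>M\tau^2y/2$.

There are at most two other pieces. By (13) and (14), each contributes at least
$$\frac{1.4\,y^3}{3D^2}>\frac{My^3}6\ge M\Big(\frac{\tau^2y}2-\frac{\tau^3}3\Big).$$
The lengths sum to $2\tau$, so the total exceeds $M\tau^3/3\ge M\int_{-\tau}^\tau G$. ∎

### B.4 Proof of Theorem 2(1)

Assume $\Gamma\ge0$, flipping all signs if necessary.

**A candidate with $m_*$ neurons.** Consider $L_\lambda(\sum_ia_i\delta_{u_i})$ as a function of weights $a_i$ near $a_i^*$ and angles $u_i$ near $t_i$. It is $C^2$ because $K$ is. At the teacher, its Hessian is twice the Gram matrix of the functions $\phi_{t_i}$ and $a_i^*\partial_t\phi_{t_i}$. These are linearly independent, since by (6) the function $\eta$ determines $\nu$.

The implicit function theorem gives a $C^1$ curve of critical points $(a_i(\lambda),u_i(\lambda))$ starting at the teacher. Let $\hat\mu_\lambda$ be the corresponding measure, $\hat\eta_\lambda$ its function in (1), and $\hat\gamma_\lambda$ its bias level. Criticality means
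$$\hat\eta_\lambda(u_i)=s_i,\qquad\hat\eta_\lambda'(u_i)=0 .$$

As $\lambda\to0$, the rescaled residual converges in $\mathcal H_*$ to some $2\pi f_\nu$, with $\nu$ a distribution supported on the $t_i$. So $\hat\eta_\lambda$ converges in $C^1$ on the circle. The limit solves (6), with values $s_i$ and zero derivatives at the $t_i$. By uniqueness for the clamped problem, it is given by (7) without positive parts. Hence $\hat\gamma_\lambda\to\Gamma$ and $\hat\eta_\lambda\to\eta_0$.

**Optimality in the plane.** We have
$$\pi\hat\eta_\lambda''(t)=\sum_i\Big[\frac{a_i^*-a_i}\lambda K''(t-u_i)+a_i^*\,\frac{K''(t-t_i)-K''(t-u_i)}\lambda\Big].$$
The last quotient is $(u_i-t_i)/\lambda$ times an average of $K'''$, and $K'''$ is continuous except for a jump at zero. So as $(t,\lambda)\to(t_i,0)$, every limit point of $\hat\eta_\lambda''(t)$ lies between $\eta_0''(t_i-)$ and $\eta_0''(t_i+)$.

On a side where the gap is positive or negative, $-s_i\eta_0''=(1+s_i\Gamma)U''>0$ at $t_i$. On a mixed side, (13) gives $-s_i\eta_0''\ge2.8/\ell^2$ there. Hence $s_i\hat\eta_\lambda$ is strictly concave on a fixed neighborhood of $t_i$, with maximum $1$ at $u_i$. Since $|\eta_0|<1$ inside every gap, $|\hat\eta_\lambda|\le1$ on the circle for small $\lambda$.

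**Optimality outside the plane.** If $\Gamma<1$, Lemma 7(1) finishes the proof. Suppose $\Gamma\ge1$. Then there is no negative gap. Formula (5) gives $\hat\eta_\lambda\le1$ everywhere, so only $\hat\eta_\lambda\ge-1$ remains.

We first check that (8) holds with $\hat\eta_\lambda,\hat\gamma_\lambda$ in place of $\eta_0,\Gamma$. Using (14), fix $M'$ with $M<M'<2.8/D^2$. For small $\lambda$ we have $\hat\gamma_\lambda-1<M'$, and
$$1+\hat\eta_\lambda(t)\ge M'(t-u_i)^2/2$$
on a fixed neighborhood of each negative teacher neuron. There are three kinds of windows.

- A window inside such a neighborhood has integral at least $M'\tau^3/3$, which suffices.
- On any other sufficiently short window, $1+\hat\eta_\lambda$ is bounded below by a positive constant. This suffices for $\tau$ below a fixed $\tau_0$.
- For $\tau\ge\tau_0$, the claim follows from the strict inequality (8), compactness and uniform convergence.

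Now take $w\notin S_*$, and let $Pw$ have length $\varrho<1$ and angle $t_0$. The density of $T$ is proportional to $(1+\|T\|^2)^{-3}$. In polar coordinates, for any bounded function $F$ on the circle,
$$\mathbb E\big[\|Z\|F(\bar Z)\big]=\int_{-\pi/2}^{\pi/2}F(t_0+t)Q(t)\,dt,\qquad Q(t)\propto\int_{\mathbb R}\frac{y^2\,dy}{(1+y^2-2y\varrho\cos t)^3}.$$
Pairing $y$ with $-y$ and using the convexity of $u\mapsto u^{-3}$ shows that $Q$ is nonincreasing in $|t|$. So $Q$ is a positive mixture of indicators of the windows $[-\tau,\tau]$.

Apply (4) with $v$ at angle $t_0+\pi/2$. This gives $1=\int(1+G)Q$, that is, $\psi(w)=\int GQ$. By (5),
$$1+\hat\eta_\lambda(w)=\int\big[1+\hat\eta_\lambda(t_0+t)-(\hat\gamma_\lambda-1)G(t)\big]Q(t)\,dt>0 .$$
Thus $\hat\mu_\lambda$ satisfies the optimality condition on the whole sphere, and $\hat\mu_\lambda=\mu_\lambda^*$. ∎

### B.5 Proof of Theorem 2(2)

The leak was proved after Lemma 9. For the curvature statement, assume by symmetry that $\gamma_0>1$ and $\eta_0=-1$ on an open gap $I$.

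Let $\theta$ be critical, with $W_\perp=0$ and $L_\lambda(\theta)\le L_\lambda(\mu_\lambda^S)+c\lambda^2$. Let $\mu$ be its measure, put $\nu=(\mu_*-\mu)/(\pi\lambda)$, and define $\eta,\gamma$ by (3). By (1) and the optimality of $\mu_\lambda^S$, we have $\|f_\mu-f_{\mu_\lambda^S}\|^2\le c\lambda^2$. So, by Lemma 8, $\eta\to\eta_0$ uniformly and $\gamma\to\gamma_0$ as $c,\lambda\to0$.

Criticality gives $\eta=\operatorname{sign}a_j$ and $\eta'=0$ at every nonzero neuron. Hence all nonzero neurons in $I$ are negative, and $\nu\ge0$ on $I$. By (6), $\nu$ converges on $I$ to the density $(\gamma_0-1)/4$ as a distribution. We can therefore find consecutive atoms $u_1<u_2$ of $\mu$ in the middle third of $I$ with $u_2-u_1\to0$. Their weights $-b_1,-b_2$ satisfy $0<b_i\le C\lambda$.

On $[u_1,u_2]$, uniqueness for the clamped problem gives $\eta=-1+(1-\gamma)U$. So $\eta''(u_i)\le0$. The identity $\cos t\;k'(\cos t)=(K-K'')/2$ shows that the derivative of $\eta(w)$ with respect to $\|Pw\|$ at $u_i$ is
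$$\tfrac12(\eta+\gamma-\eta'')(u_i)\ge\tfrac12(\gamma-1).$$

Tilt the neurons at $u_1$ and $u_2$ toward a fixed direction in $S_*^\perp$, by angles $h/b_1$ and $-h/b_2$. Keep all norms fixed and refit $\alpha,\beta$. The two activation patterns differ with probability $(u_2-u_1)/\pi$. By (1), the objective changes by at most
$$h^2\Big[\frac{u_2-u_1}\pi-\frac{\gamma-1}4\Big(\frac\lambda{b_1}+\frac\lambda{b_2}\Big)\Big]+o(h^2).$$
The bracket is negative when $c$ and $\lambda$ are small. ∎

### B.6 Proof of Corollary 3

Lemma B.1 gives $0<B(\ell)\le\ell^5/\pi^4<\ell$.

**Part 1.** A teacher with both a positive and a negative gap has at least four neurons. For any other teacher, $\bar s_i\Gamma\ge0$ for all $i$.

**Part 2.** There is a positive gap of length $\pi/2$, a negative gap of length $\pi/6$, and two mixed gaps of length $\pi/6$. We have $B(\pi/2)<0.015$ and $B(\pi/6)<0.001$. Hence
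$$\Gamma>\frac{\pi/3-0.015}{4-\pi+0.018}>1 .$$

**Part 3.** We have $\max_i\ell_i\to0$ in probability, so $\sum_iB(\ell_i)\to0$. Given the directions, $\sum_i\bar s_i\ell_i$ has mean $\pi(2q-1)$ and variance at most $\sum_i\ell_i^2$. Thus $\Gamma\to\pi(2q-1)/(4-\pi)$ in probability. The limit exceeds one in absolute value exactly when $\max(q,1-q)>2/\pi$. Gaps of both signs exist with probability tending to one, so Theorem 2 applies. ∎

## C Proof of Theorem 4

It suffices to show that every sequence of such teachers with $\varepsilon\to0$ has a subsequence along which the conclusion holds.

Fix a smooth even function with values in $[-1,1]$ that equals $\pm1$ on $A_\pm$. By Appendix A.3, it gives a restricted certificate for all these teachers at once. Their least-norm certificates are therefore bounded. Pass to a subsequence converging weakly to some $p$. The set of features $\phi_w$ is compact, so the functions $\eta_0$ converge uniformly to $\eta_p$, and $\gamma_0\to\gamma(p)$.

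The limit satisfies $|\eta_p|\le1$ on $\mathbb S_*$ and $\eta_p=\pm1$ on $A_\pm$. Hence
$$2q_+-1\le(2q_r-1)\,\gamma(p)\le1-2q_- .$$
In case 1, this gives $|\gamma(p)|<1$. In case 2, say with $q_+>q_r$, it gives $\gamma(p)>1$. Lemma 7(2), applied on the interior of $A_-$, then yields $\sup|\eta_p|>1$.

In both cases the strict inequality also holds for all late terms of the subsequence. Lemma 8 completes the proof. ∎

## D Proof of Theorem 5

Let $h_k$ be the normalized Hermite polynomials. Then $\phi_w=\sum_{k\ge2\text{ even}}\hat\sigma_kh_k(w^\top x)$, where $\hat\sigma_2=1/(2\sqrt\pi)$ and $|\hat\sigma_k|=\Theta(k^{-5/4})$ for even $k$ (Zhou and Ge, 2024, Appendix A). Write $w^{(i)}$ for the $i$-th coordinate of $w$.

Take $\rho=\varepsilon/40$ and $C=5/\rho^2$. Expand $\sin^2(\pi u/(2\rho))=\sum_{k\ge2\text{ even}}c_ku^k$, and set $p=\sum_kc_kh_k(x_0)/\hat\sigma_k$. The $c_k$ decay faster than exponentially, so $p\in L^2$, with norm depending only on $\rho$. The function
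$$\eta(w)=\langle p,\phi_w\rangle=\sin^2\big(\pi w^{(0)}/(2\rho)\big)$$
takes values in $[0,1]$ and satisfies $\int\eta\,d\mu_*=1$. Let $\lambda_0=\min(\rho^4,\rho/\|p\|^2)$.

**Step 1: moving neurons to irrelevant coordinates.** Let $\Pi$ be conditional expectation given $x_0$. The function $\Pi\phi_w$ depends only on $w^{(0)}$, and vanishes if $w^{(0)}=0$. Given $x_0$, the $n$ summands of $\tilde f_*$ are independent. Each is a difference of two features at squared distance at most $2\rho^2$. Hence
$$\|(1-\Pi)\tilde f_*\|^2\le\frac{\rho^2}{2n}.$$

There are $N=d-n-1\ge4n/\rho^2$ irrelevant coordinate vectors $e$. Given $\mu$, form $\mu^\circ$ by spreading the mass at each $w$ uniformly over the $N$ directions
$$|w^{(0)}|\,e_0+\sqrt{1-(w^{(0)})^2}\;e .$$
Then $|\mu^\circ|_1\le|\mu|_1$ and $\Pi f_{\mu^\circ}=\Pi f_\mu$. With $R=f_\mu-\tilde f_*$, conditional independence gives
$$L(\mu^\circ)\le\|\Pi R\|^2+\frac{\rho^2}{2n}+\frac{|\mu|_1^2}{4N}. \tag{15}$$

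Apply this to a unit mass at one positive teacher neuron, for which $\Pi R=0$. We get
$$L_\lambda(\mu_\lambda^*)\le\lambda+\frac{9\rho^2}{16n}.$$
Since $\lambda\ge1/n$, this implies $|\mu_\lambda^*|_1\le2$. By sampling, global minimizers of width $m\ge Cn$ have $\zeta\le1/(Cn)$.

From now on, let $\theta$ be any balanced network with $\zeta\le1/(Cn)\le\rho^2/(4n)$, and let $\mu$ be its measure. Then
$$L_\lambda(\theta)\le\lambda+\rho^2/n\le\lambda(1+\rho),\qquad|\mu|_1\le2. \tag{16}$$

**Step 2: the negative neurons are small.** Put $b=\sum_{j:a_j<0}\|w_j\|^2$. Since $0\le\eta\le1$,
$$\|W\|_F^2\ge b+\int\eta\,d\mu\ge b+1-\|p\|\sqrt{L(\theta)} .$$
Inserting this in (16) and using the AM–GM inequality gives
$$\tfrac12L(\theta)+\lambda b\le\lambda\rho+\tfrac12\lambda^2\|p\|^2\le\tfrac32\lambda\rho .$$
Consequently,
$$b\le\tfrac32\rho,\qquad L(\theta)\le3\lambda\rho\le3\rho^5,\qquad\|W\|_F^2\ge1-\sqrt3\,\rho .$$
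Also $\|\tilde f_*\|^2\ge\langle\tilde f_*,h_2(x_0)\rangle^2=\rho^4/(4\pi)$. So $L(\theta)\le12\pi\rho\|\tilde f_*\|^2\le\varepsilon\|\tilde f_*\|^2$.

**Step 3: little norm remains in the subspace.** We have $L_\lambda(\mu)\le L_\lambda(\mu^\circ)+\zeta$. Together with (15), this gives
$$\|(1-\Pi)R\|^2\le\frac{\rho^2}{2n}+\frac1N+\zeta\le\frac{\rho^2}n .$$

Test $R$ against $\sum_{i=1}^nh_2(x_i)$. This function has norm $\sqrt n$ and is annihilated by $\Pi$. Its inner product with $\phi_w$ is $\hat\sigma_2\sum_{i=1}^n(w^{(i)})^2$. The integral of $\sum_{i=1}^n(w^{(i)})^2$ against $\mu_*$ is $-\rho^2$, so
$$\int\sum_{i=1}^n(w^{(i)})^2\,d\mu\le2\sqrt\pi\,\rho\le4\rho .$$
Testing against $h_2(x_0)$ similarly gives
$$\int(w^{(0)})^2\,d\mu\le\rho^2+2\sqrt{\pi L(\theta)}\le\rho .$$
Since $\theta$ is balanced,
$$\|WP\|_F^2\le\int\|Pw\|^2\,d\mu+2b\le8\rho\le\varepsilon\|W\|_F^2 .$$
This is the second assertion. ∎
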